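# A Short Convergence Proof for the Dennis–Li Hybrid Algorithm for Sparse Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof that the hybrid algorithm of Dennis and Li, taken with full steps, converges q-superlinearly. As in their theorem, the Jacobian is Lipschitz continuous and nonsingular at the root, and the starting point and matrix are sufficiently accurate. The proof rests on one inequality: each iteration lowers a weighted sum of the squared errors in the point and the matrix by at least a fixed multiple of the squared error ratio. Their Kantorovich-type theorem is also proved, with the same constants and without a majorizing sequence.

## 1. Introduction

Let $F$ be a continuously differentiable map from an open convex set $D\subset\mathbb R^n$ into $\mathbb R^n$, with a sparse Jacobian $F'$. A quasi-Newton method for the system

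$$F(x)=0 \tag{1.1}$$

keeps a point $x$ and a sparse approximation $B$ to $F'(x)$. It moves to

$$\bar x=x+s,\qquad s=-B^{-1}F(x), \tag{1.2}$$

and then uses values of $F$ to replace $B$ by a new matrix $\bar B$.

Schubert [16] and Broyden [1] found a sparse update that needs one new value of $F$ per iteration, and Marwil [13] established its q-superlinear convergence. Curtis, Powell, and Reid [3] instead estimate the Jacobian by differences along groups of columns, at the price of one value per group. The hybrid algorithm of Dennis and Li [5] uses Schubert's update on one group of columns and Li's secant/finite difference update on the others.

Dennis and Li prove a Kantorovich-type theorem [5, Theorem 3.4] and local q-superlinear convergence [5, Theorem 4.1]. For the latter, they estimate the two parts of $B$ separately and use the Kantorovich-type theorem to keep the evaluation points in $D$. They then take three ingredients from Dennis and Moré [6]: the linear convergence theorem under bounded deterioration, the summation argument for Broyden's method, and the characterization of superlinear convergence.

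This plan goes back to Broyden, Dennis, and Moré [2]. It has the advantage of covering many updates (see Martínez [12]). However, it passes through the sequence twice. The first pass proves linear convergence while bounding the accumulated deterioration of $B$ by a geometric series, and the second uses that rate to obtain a superlinear one. The explicit rates of Lin, Ye, and Zhang [11] for Broyden's method are also obtained in these two stages.

In this paper both passes are replaced by a statement about a single step. Let $x^*$ be a root at which $F'$ is nonsingular, and let $m$ be the smallest singular value of $F'(x^*)$. With $\alpha$ the Lipschitz constant of Section 2, put

$$V(x,B)=\|B-F'(x^*)\|_F^2+3\alpha^2\|x-x^*\|^2. \tag{1.3}$$

We show that, when $V(x,B)$ is small and $x\ne x^*$,

$$V(\bar x,\bar B)\le V(x,B)-\frac{2m^2}{5}\left(\frac{\|\bar x-x^*\|}{\|x-x^*\|}\right)^2. \tag{1.4}$$

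Since $V$ stays small, the iteration can be continued. Since $V\ge0$, the error ratios are square summable, and the theorem follows. No Kantorovich-type theorem, bound on accumulated deterioration, or characterization of superlinear convergence is needed.

Two of the ideas are borrowed. The first is to view a secant update as an orthogonal projection (see Dennis and Schnabel [7]). Dennis and Li record the least-change property of their update in [5, Lemma 2.2], although their estimates treat its two parts separately. The second is to combine the errors in the point and the matrix in one Lyapunov function. Kovalev, Gower, Richtárik, and Rogozin [10] do this for randomized BFGS, and Safaryan, Islamov, Qian, and Richtárik [15] for a compressed Newton method. Those methods use second derivatives, and their Lyapunov functions tend to zero. Here $V$ need not tend to zero, and the point of (1.4) is that its *decrement* controls the error ratio.

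Section 2 states the algorithm and proves the only lemma. Section 3 proves the Kantorovich-type theorem. Section 4 proves superlinear convergence and is independent of Section 3.

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The coordinate vectors are $e_1,\dots,e_n$, and $S(x,t)$ and $\bar S(x,t)$ are open and closed balls. For a scalar $a$, we set $a^+=1/a$ if $a\neq0$, and $0^+=0$.

## 2. The Hybrid Update and Its Properties

*Definition 2.1.* Let $\Omega$ be the sparsity pattern of the Jacobian, so that $[F'(x)]_{rj}=0$ on $D$ whenever $(r,j)\notin\Omega$. Let $Z$ be the space of $n\times n$ matrices that vanish outside $\Omega$.

*Definition 2.2.* Fix a partition $c_1,\dots,c_p$ of the column indices such that, for $i\ge2$, each row has at most one position of $\Omega$ in the columns $c_i$. Put $\Pi_i=\sum_{j\in c_i}e_je_j^T$.

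Given $x$ and $\bar x=x+s$, let

$$d_i=\Pi_is,\qquad w_0=\bar x,\qquad w_i=w_{i-1}-d_i,\qquad y_i=F(w_{i-1})-F(w_i),\qquad i=1,\dots,p.$$

The points $w_i$ are the vertices of a polygonal path from $\bar x$ to $w_p=x$. Each coordinate of a point $w$ on this path lies between the corresponding coordinates of $x$ and $\bar x$. Hence

$$\|w-z\|^2\le\|x-z\|^2+\|\bar x-z\|^2\qquad\text{for all }z\in\mathbb R^n. \tag{2.1}$$

Let $U_{ri}\in Z$ be the matrix $e_rd_i^T$ with its entries outside $\Omega$ set to zero. The hybrid update is

$$\bar B=B+\sum_{i=1}^p\sum_{r=1}^n\bigl(\|U_{ri}\|_F^2\bigr)^+\,\bigl[e_r^T(y_i-Bd_i)\bigr]\,U_{ri}. \tag{2.2}$$

This is the update (2.3) of [5]. Indeed, the terms with $i=1$ are Schubert's correction to the columns $c_1$. For $i\ge2$, $j\in c_i$ and $(r,j)\in\Omega$, we have $U_{ri}=s_je_re_j^T$. The corresponding term replaces $B_{rj}$ by the difference quotient $e_r^Ty_i/s_j$ if $s_j\ne0$, and leaves it unchanged otherwise.

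**Algorithm 2.1.** Given $x^0\in D$ and a nonsingular $B^0\in Z$, for $k=0,1,\dots$:

1. Solve $B^ks^k=-F(x^k)$ and set $x^{k+1}=x^k+s^k$.
2. Obtain $B^{k+1}$ from $B^k$ by (2.2).

As in both convergence theorems of [5], no global strategy is used. We omit the stopping test, since the iteration is stationary once $F(x^k)=0$. The algorithm is *well defined* if every $B^k$ is nonsingular and all the points $w_i$ lie in $D$.

Throughout, we assume the Lipschitz conditions of [5]: there are positive numbers $\gamma_j$ and $\theta_r$ such that, for all $x,y\in D$,

$$\begin{aligned}\|(F'(x)-F'(y))e_j\|&\le\gamma_j\|x-y\|,&& j\notin c_1,\\ \|e_r^T(F'(x)-F'(y))\Pi_1\|&\le\theta_r\|x-y\|,&& r=1,\dots,n.\end{aligned} \tag{2.3}$$

Put $\alpha_1^2=\sum_r\theta_r^2$, $\alpha_i^2=\sum_{j\in c_i}\gamma_j^2$ for $i\ge2$, and $\alpha^2=\sum_i\alpha_i^2$. In the Frobenius norm, $F'\Pi_i$ then has Lipschitz constant $\alpha_i$, and $F'$ has Lipschitz constant $\alpha$. Integration along a segment gives

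$$\|F(y)-F(x)-F'(x)(y-x)\|\le\tfrac12\alpha\|y-x\|^2. \tag{2.4}$$

**Lemma 2.1.** *Assume (2.3). Let $B\in Z$, let $w_0,\dots,w_p,z\in D$, and put $A=F'(z)$. Then $\bar B\in Z$ and*

$$\|\bar B-A\|_F^2\le\|B-A\|_F^2-\bigl(\|s\|^+\|(B-A)s\|\bigr)^2+\alpha^2\bigl(\|x-z\|^2+\|\bar x-z\|^2\bigr). \tag{2.5}$$

*Proof.* The matrix $J=\sum_i\int_0^1F'(w_i+td_i)\Pi_i\,dt$ lies in $Z$ and satisfies $Jd_i=y_i$ for every $i$. By (2.1),

$$\|J-A\|_F^2=\sum_i\|(J-A)\Pi_i\|_F^2\le\alpha^2\bigl(\|x-z\|^2+\|\bar x-z\|^2\bigr).$$

The matrices $U_{ri}$ have disjoint supports, so they are mutually orthogonal. Let $P$ be the orthogonal projection onto their span, which is a subspace of $Z$. Since

$$\langle M,U_{ri}\rangle=e_r^TMd_i\qquad\text{for }M\in Z, \tag{2.6}$$

the update (2.2) reads $\bar B=B+P(J-B)$. With $E=B-A$, this gives the orthogonal decomposition $\bar B-A=(E-PE)+P(J-A)$. Therefore

$$\|\bar B-A\|_F^2\le\|E\|_F^2-\|PE\|_F^2+\|J-A\|_F^2.$$

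Finally, (2.6) shows that $E-PE$ annihilates every $d_i$, and hence their sum $s$. Thus $\|Es\|\le\|PE\|_F\|s\|$, and (2.5) follows. ∎

## 3. A Kantorovich-Type Theorem

The next result is Theorem 3.4 of [5], except that $D$ need only contain a ball of radius $t^*$ instead of $2t^*$. The quadratic and the bound on $B$ in the proof are those of [5], in the tradition of Dennis [4]. We compare the residual directly with the quadratic, much as Ferreira and Svaiter [8] do for Newton's method. Evaluating the quadratic at the distance actually traveled removes the auxiliary scalar iteration.

**Theorem 3.1.** *Assume (2.3). Let $x^0\in D$ and a nonsingular $B^0\in Z$ satisfy*

$$\|B^0-F'(x^0)\|_F\le\delta,\qquad\|(B^0)^{-1}\|_F\le\beta,\qquad\|(B^0)^{-1}F(x^0)\|\le\eta,$$

*where $\beta\delta<1/3$ and $h=\alpha\beta\eta/(1-3\beta\delta)^2\le1/10$. Put*

$$t^*=\frac{1-3\beta\delta}{5\alpha\beta}\Bigl(1-\sqrt{1-10h}\Bigr),\qquad \bar t=\frac{1-\beta\delta}{\alpha\beta}\left(1+\sqrt{1-\frac{2\alpha\beta\eta}{(1-\beta\delta)^2}}\right).$$

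*If $\bar S(x^0,t^*)\subset D$, then Algorithm 2.1 is well defined. Its iterates stay in $\bar S(x^0,t^*)$ and converge to the unique root of $F$ in $S(x^0,\bar t)\cap D$.*

*Proof.* Write $a=\alpha\beta$, $b=\beta\delta$ and $H=(B^0)^{-1}$. Then $t^*$ is the smaller zero of

$$\varphi(t)=\tfrac52at^2-(1-3b)t+\eta,$$

and $3b+5at^*\le1$. We show by induction that $(x,B)=(x^k,B^k)$ and $\ell=\sum_{j<k}\|s^j\|$ satisfy

$$\ell\le t^*,\qquad\|B-F'(x)\|_F\le\delta+2\alpha\ell,\qquad\|HF(x)\|\le\varphi(\ell). \tag{3.1}$$

This holds for $k=0$. Assume it for some $k$. Comparing $B$ with $B^0$ through $F'(x)$ and $F'(x^0)$ gives

$$\|HB-I\|\le2b+3a\ell\le\tfrac23.$$

Hence $B$ is nonsingular, and $\sigma=\|s\|$ satisfies $(1-2b-3a\ell)\sigma\le\|HBs\|\le\varphi(\ell)$. For $0\le\tau\le\sigma$ it follows that

$$\varphi(\ell+\tau)=\varphi(\ell)-(1-3b-5a\ell)\tau+\tfrac52a\tau^2\ge(b+2a\ell)\tau+\tfrac52a\tau^2. \tag{3.2}$$

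If $\sigma>0$, then $\varphi(\ell)>0$, and (3.2) shows that $\varphi$ has no zero in $[\ell,\ell+\sigma]$. So in every case $\ell+\sigma\le t^*$. By (2.1) with $z=x$, the points $w_i$ lie in $\bar S(x^0,t^*)\subset D$. Lemma 2.1 with $z=\bar x$ now gives

$$\|\bar B-F'(\bar x)\|_F\le\|B-F'(\bar x)\|_F+\alpha\sigma\le\delta+2\alpha(\ell+\sigma).$$

Also, by (2.4) and (3.2),

$$\|HF(\bar x)\|\le\beta\|(F'(x)-B)s\|+\tfrac12a\sigma^2\le(b+2a\ell)\sigma+\tfrac12a\sigma^2\le\varphi(\ell+\sigma).$$

This proves (3.1) for $k+1$. Thus $\sum_k\|s^k\|\le t^*$, and $x^k$ converges to some $x^*\in\bar S(x^0,t^*)$. The limit is a root because $\|HF(x^k)\|\le\frac53\|s^k\|\to0$.

For uniqueness we use the classical chord map $G(x)=x-HF(x)$ (cf. [14, Section 12.6]). Its fixed points are the roots of $F$, and $\|G'(x)\|\le b+a\|x-x^0\|$ on $D$. If $z\in D$ is a root and $t=\|z-x^0\|$, then

$$t\le\|G(z)-G(x^0)\|+\eta\le\tfrac12at^2+bt+\eta.$$

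The quadratic $\frac12at^2-(1-b)t+\eta$ has zeros $t_-<(1-b)/a<\bar t$, so $t<\bar t$ forces $t\le t_-$. On the convex set $\bar S(x^0,t_-)\cap D$ we have $\|G'\|\le b+at_-<1$, so $G$ has at most one fixed point there. Since $t^*<\bar t$, that point is $x^*$. ∎

## 4. Local Superlinear Convergence

We now assume that

$$x^*\in D,\qquad F(x^*)=0,\qquad A=F'(x^*)\text{ is nonsingular}. \tag{4.1}$$

Put $m=1/\|A^{-1}\|$, and fix $\rho\in(0,m/4]$ with $\bar S(x^*,\rho/\alpha)\subset D$. Let $V$ be given by (1.3). The following is Theorem 4.1 of [5], with explicit neighborhoods and a bound on the error ratios.

**Theorem 4.1.** *Assume (2.3) and (4.1). Let $x^0\in D$ and $B^0\in Z$ satisfy*

$$\|x^0-x^*\|\le\frac{\rho}{2\alpha},\qquad\|B^0-F'(x^*)\|_F\le\frac\rho2.$$

*Then Algorithm 2.1 is well defined, and $\{x^k\}$ converges q-superlinearly to $x^*$. More precisely, $\|x^{k+1}-x^*\|=q_k\|x^k-x^*\|$, where*

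$$\sum_{k=0}^\infty q_k^2\le\frac{5V(x^0,B^0)}{2m^2}. \tag{4.2}$$

*Proof.* Consider one step from a pair with $B\in Z$ and $V(x,B)\le\rho^2$. Then $x\in D$, and $B$ is nonsingular because $\|B-A\|\le m/4$. If $x=x^*$, the pair does not change, and we put $q=0$. Otherwise put

$$q=\frac{\|\bar x-x^*\|}{\|x-x^*\|},\qquad u=\alpha\|x-x^*\|,\qquad v=\|s\|^+\|(B-A)s\|.$$

Since $Bs=-F(x)$,

$$A(\bar x-x^*)=\bigl[A(x-x^*)-F(x)\bigr]-(B-A)s.$$

Take norms, use (2.4) and $\|s\|\le(1+q)\|x-x^*\|$, and divide by $\|x-x^*\|$. The result is

$$mq\le\tfrac12u+(1+q)v. \tag{4.3}$$

Both $u$ and $v$ are at most $\rho\le m/4$, so (4.3) gives $q\le\frac12$. Returning to (4.3) and using the Cauchy–Schwarz inequality, we find

$$m^2q^2\le\tfrac14(u+3v)^2\le\tfrac52(u^2+v^2). \tag{4.4}$$

By (2.1), $\alpha^2\|w_i-x^*\|^2\le(1+q^2)u^2\le3u^2\le\rho^2$, so every $w_i$ lies in $D$. Lemma 2.1 with $z=x^*$ now yields

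$$\begin{aligned}V(\bar x,\bar B)&\le\|B-A\|_F^2-v^2+(1+q^2)u^2+3q^2u^2\\&\le\|B-A\|_F^2-v^2+2u^2\\&=V(x,B)-(u^2+v^2).\end{aligned}$$

By (4.4), therefore,

$$V(\bar x,\bar B)\le V(x,B)-\tfrac25m^2q^2. \tag{4.5}$$

The hypotheses give $V(x^0,B^0)\le\rho^2$, and (4.5) preserves this bound. Hence every step is well defined and satisfies (4.5). Summing over the steps gives (4.2). In particular $q_k\to0$, so $x^k\to x^*$ q-superlinearly. ∎

Under the same hypotheses, the arithmetic–geometric mean inequality turns (4.2) into

$$\|x^k-x^*\|\le\left(\frac{5V(x^0,B^0)}{2m^2k}\right)^{k/2}\|x^0-x^*\|,\qquad k\ge1.$$

Rates of this form were obtained by Griewank [9] for Broyden-like methods with a line search, and by Lin, Ye, and Zhang [11] for Broyden's method itself. The latter is Algorithm 2.1 with $p=1$ and a full pattern.
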